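\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{A Short Regret Analysis for Optimistic\\ Contextual Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \texttt{GLM-ORL}, the optimistic algorithm of Modi and Tewari for contextual Markov decision processes (CMDPs) with generalized linear transitions, and give a short, self-contained proof of its regret bound. The transition estimate, the reward estimate and the regret are all controlled by the same device: an exponential divided by a determinant is a supermartingale. The only concentration results needed are Hoeffding's lemma and Ville's inequality. The argument bounds the sum of the \emph{squared} episode regrets. This recovers the original theorem with $H^{3/2}$ in place of $H^2$, where $H$ is the horizon, and gives a mistake bound in one more line.
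\end{abstract}

\section{INTRODUCTION}
An agent that serves many users faces a slightly different control problem with each of them. Contextual MDPs describe this situation by letting a context determine the dynamics and rewards of each episode \citep{hallak2015,modi2018}. \citet{modi2020} studied the case in which the context is an observed vector and the transitions follow a generalized linear model (GLM). Their main result, Theorem~4.1 of that paper, concerns the algorithm \texttt{GLM-ORL}. It states that, for adversarial contexts and with high probability, the regret after $K$ episodes is
\begin{equation}\label{eq:MT}
\tO\Big(\Big(\frac{\sqrt d\,B}{\sqrt\alpha}+\frac d\alpha\Big)\beta SH^2\sqrt{AK}\Big).
\end{equation}
Here $S$ and $A$ count states and actions, $d$ is the context dimension, $\alpha$ and $\beta$ bound the curvature of the link, and $B$ is the known bound on $\max_{s,a}\|W_{sa}\|_F$ for the model's weight matrices.

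The original proof uses a different tool for each source of randomness. Transitions are handled by a martingale Bernstein inequality with peeling, rewards by an imported self-normalized bound, and trajectories by an imported time-uniform bound on visit counts. The bonuses are then summed with an elliptical potential lemma, modified for matrices that stay fixed during an episode. That modification costs a factor $\sqrt H$.

We replace these steps by three one-step computations. The central one shows that an episode with regret $\Delta$ reduces a certain inverse determinant, in expectation, by a fraction at least proportional to $\Delta^2$. The determinant grows only polynomially in $K$, so the squared regrets have a polylogarithmic sum. In summary:
\begin{itemize}
\item We prove \eqref{eq:MT} for \texttt{GLM-ORL} with its original confidence radii, with explicit constants and for all $K$ simultaneously. No lemma from the bandit or reinforcement learning literature is invoked.
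\item One inequality (Lemma~\ref{lem:det}) replaces the occupancy measure decomposition, the concentration of visit counts and the elliptical potential lemma.
\item One algebraic identity gives both confidence sets, without peeling or a mixture argument.
\item The bound improves by a factor $\sqrt H$, and a mistake bound follows with no separate analysis.
\end{itemize}

\section{SETTING AND NOTATION}
We work in the model of \citet{modi2020}. There are $S$ states and $A$ actions, and every episode runs for $H$ steps from a fixed state $s_1$. Before episode $k$, the agent sees a context $x_k\in\C X\subseteq\R^d$, which may depend on the past. The context determines transition laws $P_k(\cdot|s,a)$ and mean rewards $r_k(s,a)$. Realized rewards lie in $[0,1]$. Let $V^\pi_{k,h}$ and $V^*_{k,h}$ be the value functions, from step $h$ onward, of a policy $\pi$ and of an optimal policy. If the agent plays $\pi_k$, its regret is
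\[
R(K)\coloneqq\sum_{k=1}^K\Delta_k,\qquad \Delta_k\coloneqq V^*_{k,1}(s_1)-V^{\pi_k}_{k,1}(s_1)\ge0 .
\]
We write $\C F_k$ for the history up to and including $x_k$.

\paragraph{Additional notation and tools.} Unmarked norms are Euclidean. For positive definite $M$, let $\|x\|_M^2=x^\top Mx$ for a vector and $\|W\|_M^2=\operatorname{Tr}(WMW^\top)$ for a matrix. We use the identity $\det(M+zxx^\top)=(1+z\|x\|^2_{M^{-1}})\det M$ for $z\in\R$, and two classical facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \citep{hoeffding1963}. If $\xi$ has mean zero and lies in an interval of length $L$, then $\E e^{\xi}\le e^{L^2/8}$.
\item \emph{Ville's inequality} \citep{ville1939}. If $(N_t)_{t\ge1}$ is a positive supermartingale and $N_1$ is deterministic, then with probability at least $1-\delta$ we have $N_t\le N_1/\delta$ for all $t$.
\end{itemize}

\subsection{THE GENERALIZED LINEAR MODEL}
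Each pair $(s,a)$ has unknown parameters $W_{sa}\in\C W$ and $\theta_{sa}\in\R^d$, where $\C W\subseteq\R^{S\times d}$ is closed and convex. For a known link function $\Phi$,
\[
P_k(\cdot|s,a)=\nabla\Phi(W_{sa}x_k),\qquad r_k(s,a)=\theta_{sa}^\top x_k .
\]
The algorithm evaluates $\nabla\Phi$ only on the set $\C U\coloneqq\{Wx: W\in\C W\cup\{0\},\ x\in\C X\}$.

\begin{assumption}\label{as:link}
There are $0<\alpha\le\beta$ such that, for all $u,v\in\C U$,
\[
\dotp{\nabla\Phi(u)-\nabla\Phi(v)}{u-v}\ge\alpha\|u-v\|^2,\qquad
\|\nabla\Phi(u)-\nabla\Phi(v)\|\le\beta\|u-v\| .
\]
\end{assumption}
These are the usual gradient consequences of $\alpha$-strong convexity and $\beta$-smoothness \citep[Section~2.1]{nesterov2004}, which is what Modi and Tewari assume.

\begin{assumption}\label{as:bounded}
All contexts have norm at most $R$. For every pair, $\|W_{sa}\|_F\le B$, $\|\theta_{sa}\|\le B_r$, and the rows of $W_{sa}$ have norm at most $B_p$. Moreover, $\|\nabla\Phi(u)-y\|\le2$ for every $u\in\C U$ and every one-hot vector $y$.
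\end{assumption}
The last condition holds whenever the predictions $\nabla\Phi(u)$ are probability vectors or zero. It is implicit in \citet{modi2020}, where the proof of Lemma~A.1 uses it. The range $[0,1]$ for rewards is likewise implicit there. Both examples from that paper satisfy our assumptions.

\begin{example}[Multinomial logit]\label{ex:logit}
Let $\Phi(u)=\log\sum_ie^{u_i}$, and let $\C W$ consist of the matrices with last row zero and row norms at most $B_p$. With $p=\nabla\Phi(u)$, the Hessian is the quadratic form $z\mapsto\sum_{i<j}p_ip_j(z_i-z_j)^2\le\|z\|^2$. If $\|u\|_\infty\le B_pR$, then every $p_i\ge e^{-2B_pR}/S$. Keeping the terms with $j=S$, where $z_S=0$, shows that we may take $\alpha=e^{-4B_pR}/S^2$. Also $\beta=1$ and $B=B_p\sqrt S$.
\end{example}

\begin{example}[Linear combination of MDPs]\label{ex:linear}
Let $\Phi(u)=\frac12\|u\|^2$, let $\C X$ be the simplex, and let $\C W$ consist of the column-stochastic matrices. We may take $\alpha=\beta=R=1$ and $B=B_p=B_r=\sqrt d$.
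\end{example}

\section{ONLINE ESTIMATES AND THEIR CONFIDENCE SETS}\label{sec:conf}
Fix one state-action pair, with parameters $W^*$ and $\theta^*$. In this section only, $x_t$ is the context at the $t$th visit to the pair, $y_t$ is the one-hot encoding of the next state, and $r_t$ is the reward. Choose any $\eta,\lambda>0$, put $c\coloneqq\eta\alpha/2$, and define
\[
Z_t\coloneqq\lambda I+c\sum_{i<t}x_ix_i^\top,\qquad \Lambda_t\coloneqq\lambda I+\sum_{i<t}x_ix_i^\top .
\]
Rewards are estimated by ridge regression, $\theta_t\coloneqq\Lambda_t^{-1}\sum_{i<t}r_ix_i$. Transitions are estimated by the online Newton step of \citet[Algorithm~1]{modi2020}, which starts at $W_1=0$ and sets
\begin{equation}\label{eq:ons}
W_{t+1}\coloneqq\argmin_{W\in\C W}\ \tfrac12\|W-W_t\|^2_{Z_{t+1}}+\eta\dotp{g_t}{(W-W_t)x_t},\qquad g_t\coloneqq\nabla\Phi(W_tx_t)-y_t .
\end{equation}
The associated radii are\footnote{The original writes $\sqrt d$ for $B_r$ and uses the letter $Z$ for both Gram matrices. We give the ridge estimator its own matrix, as in the linear bandit theorem cited there. The end of Appendix~\ref{app:conf} treats the variant with a shared matrix.}
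\begin{align*}
\gamma_{t+1}&\coloneqq\lambda B^2+\eta B_pR\big(8+\tfrac{16}3\tau_t\big)+\frac{8\eta}\alpha\Big(\tau_t+\log\frac{\det Z_{t+1}}{\lambda^d}\Big),\\
\zeta_{t+1}&\coloneqq\sqrt\lambda\,B_r+\sqrt{\tfrac14\log\frac{\det\Lambda_{t+1}}{\delta^2\lambda^d}},
\end{align*}
where $\tau_t\coloneqq\log(2\lceil2\log St\rceil t^2/\delta)$. This expression is undefined for $St\le1$, and there we set $\tau_t\coloneqq\log(1/\delta)$. Thus $\tau_t$ is nondecreasing and at least $\log(1/\delta)$.

\begin{theorem}[Confidence sets]\label{thm:conf}
Each of the following holds with probability at least $1-\delta$, for all $t$ simultaneously:
\begin{align}
\|W_t-W^*\|^2_{Z_t}&\le\lambda B^2+\frac{8\eta}\alpha\log\frac{\det Z_t}{\delta\lambda^d}\le\gamma_t,\label{eq:confW}\\
\|\theta_t-\theta^*\|^2_{\Lambda_t}&\le\lambda B_r^2+\frac14\log\frac{\det\Lambda_t}{\delta^2\lambda^d}\le\zeta_t^2.\label{eq:confR}
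\end{align}
\end{theorem}
Appendix~\ref{app:conf} gives the full proof. The middle expression in \eqref{eq:confW} shows that the terms in $B_pR$ and the growth of $\tau_t$ are unnecessary. We keep them in order to analyze the algorithm with its original radii.

\section{NO-REGRET GUARANTEE FOR \texttt{GLM-ORL}}
\subsection{THE ALGORITHM AND ITS REGRET}
\texttt{GLM-ORL} runs the two estimators for every pair, with $\delta'\coloneqq\delta/(2SA+SH)$ in place of $\delta$. A subscript $k,sa$ marks a quantity for the pair $(s,a)$ at the start of episode $k$. After seeing $x_k$, the algorithm forms $\widehat P_k(\cdot|s,a)=\nabla\Phi(W_{k,sa}x_k)$ and $\hat r_k(s,a)=\theta_{k,sa}^\top x_k$. It sets $\widetilde V_{k,H+1}=0$ and computes, for $h=H,\dots,1$,
\begin{align*}
\varphi_{k,h}(s,a)&=\|\widetilde V_{k,h+1}\|_\infty\,\beta\sqrt{S\gamma_{k,sa}}\,\|x_k\|_{Z_{k,sa}^{-1}}+\zeta_{k,sa}\|x_k\|_{\Lambda_{k,sa}^{-1}},\\
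\widetilde Q_{k,h}(s,a)&=\operatorname{clip}_{[0,H-h+1]}\big(\hat r_k(s,a)+\widehat P_k(\cdot|s,a)^\top\widetilde V_{k,h+1}+\varphi_{k,h}(s,a)\big),\\
\widetilde V_{k,h}(s)&=\max_a\widetilde Q_{k,h}(s,a).
\end{align*}
It then plays a deterministic greedy policy $\pi_k$ and passes the $H$ observations, in order, to the estimators.\footnote{We read the original clipping level $V_h^{\max}$ as $H-h+1$, the number of rewards remaining at step $h$.}

To state the bound, let $\mu\coloneqq\lambda/\max(1,c)$ and
\[
\ell_K\coloneqq\tau_{KH}+\log\Big(1+\frac{KHR^2}\mu\Big),\qquad
\Gamma\coloneqq\beta^2S\Big(\frac{2\lambda B^2}{\eta\alpha}+\frac{27B_pR}\alpha+\frac{16d}{\alpha^2}\Big)+2\lambda B_r^2 .
\]
Here $\tau_{KH}$ is computed with $\delta'\le1/3$, so $\ell_K\ge1$. The factor $\ell_K$ is logarithmic in all parameters.

\begin{theorem}[Regret of \texttt{GLM-ORL}]\label{thm:regret}
Let $\delta\in(0,1)$. Under Assumptions~\ref{as:link} and~\ref{as:bounded}, with probability at least $1-\delta$, for all $K\ge1$,
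\begin{equation}\label{eq:main}
\sum_{k=1}^K\Delta_k^2\le9\,\Gamma dSAH^3\ell_K^2\qquad\text{and}\qquad R(K)\le3\ell_K\sqrt{\Gamma dSAH^3K}.
\end{equation}
\end{theorem}
The order notation in \eqref{eq:MT} treats $\eta$ and $\lambda$ as constants, takes $B_r=\sqrt d$, and absorbs $B_pR$ into $B^2+d/\alpha$. With the same conventions, $\Gamma=\C O(\beta^2S(B^2/\alpha+d/\alpha^2))$, and \eqref{eq:main} reads
\[
R(K)=\C O\Big(\Big(\frac{\sqrt d\,B}{\sqrt\alpha}+\frac d\alpha\Big)\beta SH^{3/2}\sqrt{AK}\;\ell_K\Big).
\]
This implies \eqref{eq:MT}. Inserting the constants of the two examples gives the following.

\begin{corollary}[Logit and linear models]
The regret is $\tO(dS^3H^{3/2}\sqrt{AK})$ in Example~\ref{ex:logit} with $B_pR$ constant, and $\tO(dSH^{3/2}\sqrt{AK})$ in Example~\ref{ex:linear}.
\end{corollary}
Modi and Tewari point out that, at $d=1$, their linear bound exceeds that of UCRL2 \citep{jaksch2010} by $\sqrt H$. The corollary removes this discrepancy.

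\subsubsection{Proof of Theorem~\ref{thm:regret}}
Let $n_k(s,a)$ be the number of visits to $(s,a)$ during episode $k$. We measure progress by
\[
D_k\coloneqq\prod_{s,a}\det G_{k,sa},\qquad G_{k,sa}\coloneqq\mu I+\sum_{j<k}n_j(s,a)\,x_jx_j^\top .
\]
We first express the bonus in terms of $G$, dropping the subscript $k,sa$. The matrices $Z/\lambda$, $\Lambda/\lambda$ and $G/\mu$ have all eigenvalues at most $1+(k-1)HR^2/\mu$. Substituting this in the radii gives $\beta^2S\gamma/c\le\Gamma\ell_k$ and $\zeta^2\le2\lambda B_r^2+d\ell_k\le\Gamma\ell_k$, where the last step uses $\beta\ge\alpha$. Since $Z\succeq cG$, $\Lambda\succeq G$ and $\|\widetilde V_{k,h+1}\|_\infty\le H-1$, we obtain
\begin{equation}\label{eq:bonus}
\varphi_{k,h}(s,a)\le\rho_k\|x_k\|_{G_{k,sa}^{-1}},\qquad\rho_k\coloneqq H\sqrt{\Gamma\ell_k}\ge H .
\end{equation}
Let $\C E_k\in\C F_k$ be the event that \eqref{eq:confW} and \eqref{eq:confR} hold for every pair at the start of episode $k$. The first lemma is the standard optimism argument.

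\begin{lemma}[Optimism]\label{lem:opt}
On $\C E_k$, for all $h,s,a$, we have $\widetilde V_{k,h}\ge V^*_{k,h}$ and
\begin{equation}\label{eq:sandwich}
0\le\widetilde Q_{k,h}(s,a)-r_k(s,a)-P_k(\cdot|s,a)^\top\widetilde V_{k,h+1}\le2\varphi_{k,h}(s,a).
\end{equation}
\end{lemma}
\begin{proof}
Fix $(s,a)$. By Cauchy--Schwarz and Assumption~\ref{as:link},
\[
\|\widehat P_k-P_k\|_1\le\beta\sqrt S\,\|(W_{k,sa}-W_{sa})x_k\|\le\beta\sqrt{S\gamma}\,\|x_k\|_{Z^{-1}},\qquad|\hat r_k-r_k|\le\zeta\|x_k\|_{\Lambda^{-1}} .
\]
Hence, before clipping, $\widetilde Q_{k,h}$ lies in $[T,T+2\varphi_{k,h}]$, where $T\coloneqq r_k+P_k^\top\widetilde V_{k,h+1}$. It remains there after clipping because $T\in[0,H-h+1]$. This proves \eqref{eq:sandwich}, and its left inequality gives $\widetilde V_{k,h}\ge V^*_{k,h}$ by backward induction on $h$.
\end{proof}

The second lemma is the main step. We unroll the Bellman recursion with weights that decrease as the trajectory meets uncertainty. The weights are chosen so that the weighted squared widths telescope and the final weight bounds $D_k/D_{k+1}$.

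\begin{lemma}[Regret forces the determinant to grow]\label{lem:det}
On $\C E_k$,
\[
\E\Big[\frac{D_k}{D_{k+1}}\,\Big|\,\C F_k\Big]\le1-\frac{\Delta_k^2}{9H\rho_k^2}.
\]
\end{lemma}
\begin{proof}
Condition on $\C F_k$ throughout. Let $(s_h,a_h)$ be the trajectory of episode $k$, and let $\E_h$ denote expectation given the history up to $(s_h,a_h)$. Define
\[
\sigma_h\coloneqq\widetilde V_{k,h}(s_h)-V^{\pi_k}_{k,h}(s_h),\qquad
w_h\coloneqq\|x_k\|^2_{G^{-1}_{k,s_ha_h}},\qquad
m_h\coloneqq\frac1{1+w_1+\dots+w_h},
\]
with $\sigma_{H+1}=0$ and $m_0=1$. Clipping gives $\sigma_h\le H$. Lemma~\ref{lem:opt}, the Bellman equation for $\pi_k$, and \eqref{eq:bonus} give
\[
\Delta_k\le\sigma_1,\qquad\sigma_h\le2\rho_k\sqrt{w_h}+\E_h\sigma_{h+1}.
\]
The decrement $q_h\coloneqq m_{h-1}-m_h=m_{h-1}m_hw_h$ satisfies $m_h^2w_h\le q_h\le1$. Therefore
\[
m_{h-1}\sigma_h=q_h\sigma_h+m_h\sigma_h\le Hq_h+2\rho_km_h\sqrt{w_h}+m_h\E_h\sigma_{h+1}\le3\rho_k\sqrt{q_h}+\E_h[m_h\sigma_{h+1}].
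\]
Take expectations and sum over $h$. Since $\sum_hq_h=1-m_H$, Cauchy--Schwarz yields
\[
\Delta_k\le3\rho_k\,\E\sum_{h=1}^H\sqrt{q_h}\le3\rho_k\sqrt{H(1-\E m_H)} .
\]
It remains to note that $D_k/D_{k+1}\le m_H$. Indeed, the context is fixed during the episode, so
\[
\frac{D_{k+1}}{D_k}=\prod_{s,a}\Big(1+n_k(s,a)\|x_k\|^2_{G_{k,sa}^{-1}}\Big)\ge1+\sum_{h=1}^Hw_h=\frac1{m_H}.\qedhere
\]
\end{proof}

We can now finish. Both $\C E_k$ and $\Delta_k$ are determined by $\C F_k$, and $D_k\le D_{k+1}$ always holds. By Lemma~\ref{lem:det} and $(1-z)e^z\le1$, the process
\[
N_k\coloneqq\frac1{D_k}\exp\Big(\sum_{j<k}\frac{\mathbf 1_{\C E_j}\Delta_j^2}{9H\rho_j^2}\Big)
\]
is a supermartingale for $(\C F_k)$. Apply Ville's inequality to $N_k$, and Theorem~\ref{thm:conf} to each pair, all at level $\delta'$. The total failure probability is at most $(2SA+1)\delta'\le\delta$. Outside this failure event every $\C E_k$ holds and, since $\rho_k$ is nondecreasing, for all $K$,
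\[
\frac1{9H\rho_K^2}\sum_{k=1}^K\Delta_k^2\le\log\frac{D_{K+1}}{\delta'D_1}\le SAd\log\Big(1+\frac{KHR^2}\mu\Big)+\log\frac1{\delta'}\le SAd\,\ell_K .
\]
This is the first bound in \eqref{eq:main}. The second follows from $R(K)^2\le K\sum_{k\le K}\Delta_k^2$. \qed

\subsubsection{Counting mistakes}
An episode with $\Delta_k\ge\epsilon$ contributes at least $\epsilon^2$ to the sum in \eqref{eq:main}. This proves the next statement.
\begin{corollary}[Mistake bound]
With probability at least $1-\delta$, for all $K$ and all $\epsilon>0$, at most $9\,\Gamma dSAH^3\ell_K^2/\epsilon^2$ of the first $K$ episodes have $\Delta_k\ge\epsilon$.
\end{corollary}
In Example~\ref{ex:linear} this is $\tO(d^2S^2AH^3/\epsilon^2)$. Theorem~4.6 of \citet{modi2020}, which has its own proof, states $\tO(d(d+S)S^2AH^5/\epsilon^2)$ for that case.

\section{DISCUSSION}
Table~\ref{tab:compare} compares the two proofs step by step. We know of no other proof of \eqref{eq:MT} for \texttt{GLM-ORL}. Several ingredients of ours have close relatives in neighboring problems, which we describe next.

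\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.19\textwidth}p{0.43\textwidth}p{0.28\textwidth}}
\toprule
\textbf{Step}&\textbf{\citet{modi2020}}&\textbf{This paper}\\
\midrule
Transition estimate&Loss calibration, martingale Bernstein, peeling, union bound over time, potential lemma&Identity \eqref{eq:step}, Hoeffding, Ville\\
Reward estimate&Self-normalized bound (cited)&Identity \eqref{eq:step}, Hoeffding, Ville\\
Optimism&Backward induction&Backward induction\\
Bonuses to regret&Occupancy measures, concentration of visits (cited), modified potential lemma&Lemma~\ref{lem:det}, Ville\\
Horizon factor&$H^2$&$H^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two regret proofs for \texttt{GLM-ORL}.}\label{tab:compare}
\end{table}

\subsection{RELATED WORK}
\paragraph{Contextual MDPs} The model, the algorithm and the radii are due to \citet{modi2020}, who build on the optimistic methods of \citet{abbasi2014} and \citet{dann2019}. \citet{levy2023} handle adversarial contexts for general function classes through online regression oracles. Their result concerns a different algorithm, based on log-barrier regularization.

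\paragraph{Confidence sets for online estimators} Identity \eqref{eq:step} is the usual first step in the analysis of the online Newton step \citep{hazan2007}. \citet{zhang2016} and \citet{jun2017} turned that analysis into confidence sets. \citet{lee2025} replaced Bernstein's inequality by Ville's for an online multinomial logit estimator, and \citet{zhang2025} analyze one-pass GLM estimators through mix losses. These two works use other updates and an auxiliary mixture predictor, and they obtain a better dependence on curvature than ours. We apply Ville's inequality directly to the estimation error.

The ridge radius, and the use of an exponential over a root determinant as a supermartingale, come from the Gaussian mixture argument in \citet{abbasi2011}. Following the ridge error one observation at a time goes back to \citet{dani2008}; see also \citet{jun2024}. \citet{chen2026} use a one-step Hoeffding computation for a scalar self-normalized process. Our derivation of \eqref{eq:confR} uses bounded rewards, whereas the mixture argument covers all sub-Gaussian noise.

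\paragraph{Potential arguments in episodic problems} The closest precedent for Lemma~\ref{lem:det} is the work of \citet{kakade2020} on nonlinear control. They charge the regret of a whole episode to the growth of one determinant, using a stopping-time simulation lemma, and obtain expected regret of order $H^{3/2}\sqrt K$. \citet[Lemma~L.2]{weisz2023} also truncate a whole sum of squared widths at once. Another common way to handle matrices that are fixed within an episode is to count separately the episodes in which a determinant grows by a constant factor \citep[e.g.,][]{zhao2023}. The saving of $\sqrt H$ is thus in line with known techniques. Comparing squared regret with information gained is the idea behind the information ratio of \citet{russo2016}. What we add is the weighting by $m_h$. It needs no stopping time or split into good and bad episodes, and its conclusion is already a supermartingale inequality, so no further concentration step is required.

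\subsection{THE REMAINING GAP}
For Example~\ref{ex:linear}, \citet{modi2020} state the lower bound $\Omega(H\sqrt{dSAK})$. Theorem~\ref{thm:regret} narrows the gap to it from $\tO(H\sqrt{dS})$ to $\tO(\sqrt{HdS})$. The bonus still multiplies an $\ell_1$ error in the transition law by the full range of the value function. This product is the natural place to look for further savings.

\section{CONCLUSION AND FUTURE WORK}
The regret theorem for \texttt{GLM-ORL} follows from optimism and three supermartingales of a common form. The same argument improves the dependence on the horizon and bounds the number of mistakes. We have not treated the randomized algorithm \texttt{GLM-RLSVI} of Modi and Tewari. Its values are not clipped and are optimistic only with constant probability, and it would be interesting to find an analogue of Lemma~\ref{lem:det} for it.

\appendix
\section{PROOF OF THEOREM~\ref{thm:conf}}\label{app:conf}
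The policy is fixed during an episode, so we may regard each update as made immediately after its observation. The two supermartingales below run over all steps of the interaction and stay constant at steps that do not visit the fixed pair. Whether a step is a visit is known before its reward and next state are drawn. It therefore suffices to examine a single visit. We write $\E_t$ for expectation given the history just before the outcome of the $t$th visit.

Let $M$ be positive definite and $M'=M+cxx^\top$. Expanding the square shows that, for any matrix $U$, vector $g$ and scalars $c,\eta>0$,
\begin{equation}\label{eq:step}
\|U-\eta gx^\top M'^{-1}\|^2_{M'}-\|U\|_M^2=c\|u\|^2-2\eta\dotp gu+\frac{\eta^2}c\,\kappa\|g\|^2,
\end{equation}
where $u\coloneqq Ux$ and $\kappa\coloneqq c\|x\|^2_{M'^{-1}}$. Since $\det M=(1-\kappa)\det M'$, we have
\begin{equation}\label{eq:kappa}
0\le\kappa<1,\qquad e^\kappa\le\frac{\det M'}{\det M}.
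\end{equation}
In both applications, $u$, $\kappa$ and $M'$ are known before the outcome is drawn.

\paragraph{Transitions.} Put $X_t\coloneqq\|W_t-W^*\|^2_{Z_t}$, $u=(W_t-W^*)x_t$ and $\varepsilon\coloneqq y_t-\nabla\Phi(W^*x_t)$. Completing the square in \eqref{eq:ons} shows that $W_{t+1}$ is the projection of $W_t-\eta g_tx_t^\top Z_{t+1}^{-1}$ onto $\C W$ in the norm $\|\cdot\|_{Z_{t+1}}$. Projection cannot increase the distance to $W^*\in\C W$. Hence $X_{t+1}-X_t$ is at most the right side of \eqref{eq:step} with $U=W_t-W^*$, $M=Z_t$ and $g=g_t$.

The assumptions give $\dotp{g_t}u\ge\alpha\|u\|^2-\dotp\varepsilon u$ and $\|g_t\|\le2$. With $c=\eta\alpha/2$, this yields
\[
\frac\alpha{8\eta}(X_{t+1}-X_t)\le\kappa+\frac\alpha4\dotp\varepsilon u-\frac{3\alpha^2}{16}\|u\|^2 .
\]
The variable $\dotp\varepsilon u$ is centered and lies in an interval of length $2\|u\|$, because $y_t$ is one-hot. Hoeffding's lemma gives $\E_t\exp(\frac\alpha4\dotp\varepsilon u)\le\exp(\alpha^2\|u\|^2/32)$, and so
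\[
\E_t\exp\Big(\frac\alpha{8\eta}(X_{t+1}-X_t)\Big)\le e^\kappa .
\]
By \eqref{eq:kappa}, $\exp(\frac\alpha{8\eta}X_t)/\det Z_t$ is a supermartingale. Ville's inequality and $X_1\le\lambda B^2$ give the first inequality in \eqref{eq:confW}. The second holds because $\tau_{t-1}\ge\log(1/\delta)$.

\paragraph{Rewards.} Put $Y_t\coloneqq\|\theta_t-\theta^*\|^2_{\Lambda_t}$, $u=(\theta_t-\theta^*)^\top x_t$ and $\varepsilon\coloneqq r_t-x_t^\top\theta^*$. The ridge estimate satisfies $\theta_{t+1}=\theta_t-(u-\varepsilon)\Lambda_{t+1}^{-1}x_t$. Apply \eqref{eq:step} with $U=(\theta_t-\theta^*)^\top$, $M=\Lambda_t$, $g=u-\varepsilon$, and both $c$ and $\eta$ replaced by $1$:
\[
Y_{t+1}-Y_t=\kappa\varepsilon^2+(1-\kappa)f(u),\qquad f(z)\coloneqq2z\varepsilon-z^2 .
\]
For $b\coloneqq\frac12-x_t^\top\theta^*$ we have $\varepsilon^2=(r_t-\frac12)^2+f(b)\le\frac14+f(b)$. Since $\varepsilon$ is centered and lies in an interval of length one, Hoeffding's lemma gives $\E_te^{2f(z)}\le1$ for $z=b$ and for $z=u$. By convexity of the exponential,
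\[
\E_te^{2(Y_{t+1}-Y_t)}\le e^{\kappa/2}\,\E_t\big[\kappa e^{2f(b)}+(1-\kappa)e^{2f(u)}\big]\le e^{\kappa/2}.
\]
By \eqref{eq:kappa}, $e^{2Y_t}/\sqrt{\det\Lambda_t}$ is a supermartingale. Ville's inequality and $Y_1\le\lambda B_r^2$ give the first inequality in \eqref{eq:confR}. The second follows by expanding $\zeta_t^2$. \qed

\paragraph{Variant with a shared Gram matrix.} Suppose that $c\le1$, that $Z_t$ replaces $\Lambda_t$ in $\zeta_t$ and in the bonus, and that $\theta_t=cZ_t^{-1}\sum_{i<t}r_ix_i$ is the matching ridge estimate. Then \eqref{eq:step} applies with $M=Z_t$ and with $\eta$ replaced by $c$. The reward computation is unchanged for $Y_t\coloneqq\|\theta_t-\theta^*\|^2_{Z_t}/c$, and it gives \eqref{eq:confR} with $Z_t$ in place of $\Lambda_t$. Inequality \eqref{eq:bonus}, and hence Theorem~\ref{thm:regret}, then holds with $\Gamma+(2\lambda B_r^2+d)/c$ in place of $\Gamma$. This has the same order as $\Gamma$ when $\beta\ge1$, as in both examples.

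\end{document}
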